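# Single Node Service Provision with Fixed Charges and Random Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service provider installs subservices on a node before their demand is known. Each installation uses capacity and carries a fixed charge of either sign. Revenue comes from the demand met with the remaining capacity. Dye, Stougie and Tomasgard studied the problem with known demand as a step towards this stochastic problem. Here one of $K$ scenarios occurs and, given the scenario, the demands are independent with arbitrary, explicitly listed finite distributions.

The main result is a deterministic algorithm that, given $\epsilon$ and $\mu$, earns at least $1-\epsilon$ times the expected profit of any installation whose expected profit is at least a fraction $\mu$ of its expected revenue. On inputs of size $N$ it takes time $2^{O(\epsilon^{-2}M\log M)}N^{O(1)}$, where $M=K\log(4K/\mu)$. For fixed $K$ and nonnegative charges this is an efficient polynomial time approximation scheme. For independent demands and fixed $\epsilon$, a small margin $\mu$ costs only the almost polynomial factor $(1/\mu)^{O(\log\log(1/\mu))}$.

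Under the Gap Exponential Time Hypothesis, a factor $(1/\mu)^{\Omega(K)}$ is necessary for some fixed $\epsilon$. With no bound on the margin, the problem with $n$ subservices is NP-hard to approximate within $n^{1-\gamma}$ for any $\gamma>0$, even for independent demands.

**Keywords:** service provision, stochastic integer programming, fixed charges, stochastic knapsack, dynamic programming, stop-loss order, approximation scheme.

## 1 Introduction

The service provision problem models a computing node in a telecommunication network. The node has capacity $S$, and there are $n$ subservices that could be offered on it. Installing subservice $j$ takes $r_j$ units of capacity and brings a fixed charge $c_j$, which is negative when the provider has to pay. Each unit of demand met for $j$ takes one unit of capacity and earns the price $q_j\ge0$.

Dye, Stougie and Tomasgard [7] gave dynamic programs and a fully polynomial time approximation scheme for known demand. Their aim was the stochastic problem, in which the installation is chosen before demand is observed. They proposed to use their algorithms within a scenario decomposition, and left open whether hard stochastic instances could be solved that way. This paper gives a dynamic program that approximates the stochastic problem directly, fixed charges included.

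In the model, scenario $s\in\{1,\dots,K\}$ occurs with probability $p_s>0$. Given $s$, the demands $d_{1s},\dots,d_{ns}$ are independent nonnegative random variables, each specified by a finite list of values and probabilities. Constant $d_{js}$ give the scenario model of [7, 8]. The case $K=1$ gives independent demands, whose joint distribution may have exponentially many outcomes. The numbers $S$ and $r_j$ are nonnegative integers, the other data are rational, and $N$ is the binary input size. Logarithms are to base 2 unless written $\ln$.

For a set $Z$ of subservices write $r(Z)=\sum_{j\in Z}r_j$, and similarly $c(Z)$ and $d_s(Z)$. The expected revenue from $Z$ with free capacity $C$ is

$$Q(Z,C)=\sum_s p_s\,\mathbb E\max\Big\{\sum_{j\in Z}q_jx_j:\ \sum_{j\in Z}x_j\le C,\ \ 0\le x_j\le d_{js}\Big\}.$$

With $Q(Z)=Q(Z,S-r(Z))$, the stochastic fixed charge service provision problem (SFSP) is

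$$\max\ \pi(Z)=c(Z)+Q(Z)\quad\text{s.t.}\quad r(Z)\le S. \tag{1}$$

Its optimal value is $\pi^{OPT}$. Negative charges can cancel nearly all of the revenue, and rare overflows then decide which installation is best. The difficulty of the problem depends on the extent of this cancellation.

**Definition 1** *A feasible set $Z$ has margin at least $\mu$ if $\pi(Z)\ge\mu Q(Z)$.*

**Theorem 1** *Given $\epsilon\in(0,1)$ and $\mu\in(0,1]$, let $M=K\log(4K/\mu)$. A deterministic algorithm finds, in time*
$$2^{O(\epsilon^{-2}M\log M)}N^{O(1)},$$
*a feasible set $Z$ with $\pi(Z)\ge(1-\epsilon)\pi(Z^*)$ for every feasible $Z^*$ of margin at least $\mu$.*

If all charges are nonnegative, every feasible set has margin at least 1. The theorem then gives a $(1-\epsilon)$-approximation in time $2^{O(\epsilon^{-2}K\log^2(2K))}N^{O(1)}$.

For arbitrary charges, a value of $\mu$ that is valid for an optimal set can be read from the data. Let $\pi_1$ be the best profit of a feasible single subservice. Since $\pi(Z)\le\sum_{j\in Z}\pi(\{j\})$, the empty set is optimal if $\pi_1\le0$. Otherwise $\mu=\min\{1,\pi_1/(S\max_jq_j)\}$ will do.

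For fixed $K$ and $\epsilon$, the dependence on a small margin is $(1/\mu)^{O(\log\log(1/\mu))}$. The next theorem shows that little room for improvement remains.

**Theorem 2** *(a) Under the Gap Exponential Time Hypothesis there are constants $\epsilon_0,c_0>0$ such that, for each fixed $K$, no algorithm gives the guarantee of Theorem 1 with $\epsilon=\epsilon_0$ in time $(2/\mu)^{c_0K}N^{O(1)}$.*

*(b) With no bound on the margin, (SFSP) is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$, even when $K=1$.*

Without fixed charges and with listed deterministic scenarios, the problem is strongly NP-hard, and is solvable in pseudo-polynomial time when $K$ is fixed [8]. The same paper gives a heuristic whose ratio grows with $K$, and a constant ratio for a restricted class of instances. No approximation scheme for service provision with general independent demands appears to have been published.

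The case $K=1$, $r_j=0$, $q_j=q$ is the static stochastic knapsack problem, a standard example in stochastic programming [13]. It maximizes the total reward less $q$ times the expected overflow. The closest general tools are the approximation schemes for sums of independent variables of Bhalgat, Goel and Khanna [2], Li and Deshpande [14], Li and Yuan [15] and De [5]. The expected utility schemes among these have an additive error, which here would have to be of order $\epsilon\mu$. At that accuracy the enumeration in [15] takes time $n^{\mathrm{poly}(1/(\epsilon\mu))}$. Theorem 1 replaces this exponential dependence on $1/\mu$ by an almost polynomial one. It also allows different prices, installation requirements and several scenarios. The use of a margin to parameterize revenue less cost goes back at least to Feige, Immorlica, Mirrokni and Nazerzadeh [9].

The proof rests on two observations. First, the expected overflow, as a function of capacity, can be recorded to constant relative accuracy down to level $\tau$ in $O(\log(1/\tau))$ bits. Second, relative errors in such records multiply when independent demands are added, but each error can be cancelled by deleting the corresponding group of subservices with a small probability. The total loss then depends only on the depth of the recursion.

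Section 2 describes the rounding of distributions. Sections 3 and 4 solve an auxiliary penalty problem by LP-relaxation and dynamic programming. Section 5 proves Theorem 1, and Section 6 proves Theorem 2.

## 2 Rounding demand distributions

All random variables are nonnegative with finite mean, and the terms of a sum are independent. The *stop-loss transform* of $X$ is $\psi_X(t)=\mathbb E(X-t)^+$.

**Definition 2** *Write $X\preceq_aY$ if $\psi_X(t)\le\psi_Y(t)+a$ for all $t\ge0$. Write $X\preceq Y$ when $a=0$.*

The inequality then also holds for $t<0$, where $\psi_X(t)=\psi_X(0)-t$. Four elementary facts are used.

- **F1.** If $X\preceq_aY$ and $X'\preceq_{a'}Y'$, then $X+X'\preceq_{a+a'}Y+Y'$. To see this, replace one term at a time, conditioning on the other.
- **F2.** For $t\ge0$, $\psi_{X+X'}(t)\ge\psi_X(t)+\psi_{X'}(t)$. This holds for each outcome.
- **F3.** A convex, nonincreasing, 1-Lipschitz, piecewise linear function on $[0,\infty)$ that eventually vanishes is the transform of a finitely supported variable. Its right derivative is $-\Pr(X>t)$.
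- **F4.** $\mathbb EX^2=2\int_0^\infty\psi_X$. Hence $X\preceq Y$ implies $\mathbb EX^2\le\mathbb EY^2$.

Recording a function where it changes by a fixed factor is standard [11]. Listing these points separately would take about $\log^2(1/\tau)$ bits. Adaptive bisection, as in [3], saves one logarithm because the transform is convex.

**Lemma 1** *Let $0<\eta,\tau\le1/2$ and $\Gamma\ge1$, and let $U$ be the least power of two with $U\ge\Gamma/\tau$. For some $h=O(\eta^{-1}\log(\Gamma/\tau))$, a family $\mathcal H$ of step functions on $[0,U)$, each with at most $h$ steps, can be listed in time $2^{O(h)}$ with the following property. For every finitely supported $X$ with $\mathbb EX^2\le\Gamma$, one can compute $H_X\in\mathcal H$ satisfying*
$$(1-\eta)(\psi_X+\tau)\le H_X\le\psi_X+\tau\quad\text{on }[0,U),$$
*in time polynomial in $h$ and the description of $X$.*

**Proof.** Put $g=\psi_X+\tau$ and $\beta=\eta/2$. Note that $\psi_X(0)\le\Gamma$ and $\psi_X(U)\le\mathbb EX^2/U\le\tau$. Starting from $[0,U)$, bisect every interval $[a,b)$ with $g(b)<(1-\beta)g(a)$.

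As $g\ge\tau$ and $g$ is 1-Lipschitz, no interval of length at most $\beta\tau$ is bisected. So $O(\log(U/(\beta\tau)))$ bisected intervals start at 0.

Let $[a,a+\lambda)$ be any other bisected interval, and call $[a-\lambda,a)$ its neighbour. For almost every $t$ in the neighbour, convexity gives
$$|g'(t)|\ge\beta g(a)/\lambda,\qquad g(t)\le g(a)+\lambda|g'(t)|\le 2\lambda|g'(t)|/\beta .$$
Thus $1/\lambda\le2|g'(t)|/(\beta g(t))$. A point $t$ lies in at most one neighbour of each length, and the lengths are powers of two. The sum of $1/\lambda$ over the neighbours containing $t$ is therefore at most $4|g'(t)|/(\beta g(t))$. Integrating over $t$ bounds the number of these bisected intervals by
$$\frac4\beta\ln\frac{g(0)}{g(U)}\le\frac4\beta\ln(1+\Gamma/\tau).$$

On each final interval $[a,b)$, let $H_X$ be the largest integer power of $1-\beta$ not exceeding $g(b)$. Then $(1-\beta)^2g\le H_X\le g$ on that interval.

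The exponents on adjacent intervals differ by 0 or 1. The last exponent has $O(1/\eta)$ possible values, since $\tau\le g(U)\le2\tau$. So $H_X$ is described by a binary tree with at most $h$ leaves, one bit per leaf, and the last exponent. Let $\mathcal H$ contain all functions so described. $\square$

Consider the largest convex, nonincreasing, 1-Lipschitz function that is at most $(H_X-\tau)^+$ on $[0,U)$ and vanishes from $U$ on. It is found by a convex hull computation on the left endpoints of the steps and the point $U$. By F3 it is the transform of a variable, denoted $[X]$.

The variable $[X]$ depends only on $H_X$, so it belongs to a set $\mathcal S$ of $2^{O(h)}$ distributions that can be listed. The function $((1-\eta)\psi_X-\tau)^+$ is among those over which the largest was taken. Hence

$$(1-\eta)\psi_X(t)-\tau\le\psi_{[X]}(t)\le\psi_X(t). \tag{2}$$

Both inequalities extend from $t\ge0$ to all real $t$.

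## 3 A penalty problem and its LP-relaxation

In the auxiliary problem all demands lie in $[0,1]$, and subservice $j$ has a value $v_j>0$. The subservices are partitioned into classes $J_1,\dots,J_m$, and $J_{\le k}=J_1\cup\dots\cup J_k$. Given weights $w_{ks}\ge0$ and a budget $\bar r\ge0$, the problem is

$$\max\ F(Z)=v(Z)-\ell(Z)\quad\text{s.t.}\quad r(Z)\le\bar r,\qquad \ell(Z)=\sum_{k,s}w_{ks}\,\psi_{d_s(Z\cap J_{\le k})}(1). \tag{3}$$

**Theorem 3** *Let $\epsilon\le1/8$, $\Lambda\ge1$ and $W\ge\max\{1,\sum w_{ks}\}$, and suppose $K,m,\Lambda,W,1/\epsilon\le2^L$. In time $2^{O(\epsilon^{-1}KL\log(mKL/\epsilon))}N^{O(1)}$ one can compute a set $Z$ with $r(Z)\le\bar r$ and $v(Z)\le2$, together with a number $\Phi\le F(Z)$, such that $\Phi\ge F(Z^\circ)-O(\epsilon)$ for every $Z^\circ$ satisfying*
$$r(Z^\circ)\le\bar r,\qquad v(Z^\circ)\le1,\qquad \mathbb E\,d_s(Z^\circ)\le\Lambda\ \text{ for all }s. \tag{4}$$

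**Assumption 1** *All demands are multiples of $1/\lceil nW/\epsilon\rceil$.*

Rounding the demands down to this grid preserves (4) and raises $F$ by between 0 and $\epsilon$. It is accounted for by subtracting $\epsilon$ from $\Phi$. On the grid, sums of demands can be convolved exactly in time polynomial in $N$ and $W/\epsilon$.

Fix the parameters
$$\tau=2^{-cL},\qquad\Gamma=6\Lambda^2,\qquad T=\lceil2\epsilon^{-2}\ln(\Lambda/(\epsilon\tau))\rceil,$$
where $c\ge1$ is an absolute constant chosen in Section 4.

As in Ibarra and Kim [12], subservices of small value are treated separately. For them the transform of a sum is replaced by the sum of the transforms,
$$\Psi_{s,A}(t)=\sum_{j\in A}\psi_{d_{js}}(t),$$
which is linear in the installation decisions. Two lemmas justify this. The first uses the classical compound Poisson bound for stop-loss premiums [4].

**Lemma 2** *Let $\mathbb EY\le\Lambda$, and suppose that $X_1,\dots,X_l$ satisfy $\sum_j\psi_{X_j}\le(1-\epsilon)T\psi_Y+a$ on $[0,\infty)$. Then $\sum_jX_j\preceq_{a+\tau}Y_1+\dots+Y_T$, where the $Y_i$ are copies of $Y$.*

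**Proof.** Adding zero variables, assume $l\ge T$. By F2, $X_j\preceq X_j'$, where $X_j'$ is the sum of a Poisson(1) number of copies of $X_j$. The sum of the $X'_j$ is distributed as the sum of a Poisson($l$) number of copies of $\bar X$, the uniform mixture of the $X_j$.

Let $\bar Y$ equal $Y$ with probability $(1-\epsilon)T/l$, and 0 otherwise. Then $\bar X\preceq_{a/l}\bar Y$. Applying F1 for each value of the Poisson number gives
$$\sum_jX_j\preceq_aY_1+\dots+Y_P,$$
where $P$ is Poisson with mean $(1-\epsilon)T$.

The terms after the $T$th have expected sum at most $\Lambda\,\mathbb E(P-T)^+$. With $z=1/(1-\epsilon)$,
$$\mathbb E(P-T)^+\le\frac{\mathbb Ez^{P-T}}{\ln z}\le\frac{e^{\epsilon T}(1-\epsilon)^T}{\epsilon}\le\frac{e^{-\epsilon^2T/2}}{\epsilon}\le\frac\tau\Lambda.\qquad\square$$

**Lemma 3** *Suppose $\mathbb E\,d_s(A)\le\Lambda$ for all $s$. There are a set $R\subseteq A$ with $|A\setminus R|\le(K\log(1/\tau)/\epsilon)^{O(1)}$ and a partition of $A$ into possibly empty parts $A_1,\dots,A_T$ such that*
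$$\Psi_{s,A_i}(t)\ge(1-2\epsilon)\Psi_{s,R}(t)/T-\tau\qquad\text{for all }i,\ s\text{ and }t\ge0 .$$

**Proof.** Let $u_0=1+\epsilon^{-1}\ln(\Lambda/\tau)$ and $b=\lceil8T\epsilon^{-2}\ln(2KTu_0)\rceil$. If $|A|<b$, take $R=\emptyset$.

Otherwise let $\kappa_s(t)$ be the $b$th largest of the numbers $\psi_{d_{js}}(t)$, $j\in A$. This function is continuous, nonincreasing and at most 1 on $[0,\infty)$. Mark $t=0$ and the successive points where $\kappa_s+\tau/b$ halves. There are at most $1+\log(1+b/\tau)$ marks for each $s$.

For each $s$ and each mark, select the $b$ members of $A$ with the largest transforms there. Let $R$ consist of the members never selected. The bound on $|A\setminus R|$ follows. Comparing with the last mark at or before $t$ gives
$$\psi_{d_{js}}(t)\le u_s(t):=2\big(\kappa_s(t)+\tau/b\big)\qquad(j\in R).$$

Assign the members of $A$ to the parts independently and uniformly. Fix $s$ and $t$ with $\Psi_{s,R}(t)\ge\tau$, and put
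$$y_j=\min\{\psi_{d_{js}}(t),u_s(t)\},\qquad y=\sum_{j\in A}y_j.$$
Then $y\ge\Psi_{s,R}(t)\ge\tau$ and $y\ge b\kappa_s(t)$. So each $y_j$ is at most $4y/b$, and Chernoff's bound gives
$$\Pr\big(\Psi_{s,A_i}(t)<(1-\epsilon)\Psi_{s,R}(t)/T\big)\le e^{-\epsilon^2b/(8T)}\le\frac1{2KTu_0}.$$

For each $s$, check the at most $u_0$ points where $\Psi_{s,R}$ takes a value $(1-\epsilon)^l\Psi_{s,R}(0)\ge\tau$, $l=0,1,\dots$. By the union bound, some partition passes every check for every part.

If $(1-\epsilon)\Psi_{s,R}(t)\ge\tau$, there is a checked point $t'\ge t$ with $\Psi_{s,R}(t')\ge(1-\epsilon)\Psi_{s,R}(t)$. The claim then follows because $\Psi_{s,A_i}$ is nonincreasing. For all other $t$ its right-hand side is negative. $\square$

Take $\mathcal H$ and $h$ from Lemma 1 with $\eta=\epsilon$. Let $\omega$ be $Kh+2$ plus the bound on $|A\setminus R|$ in Lemma 3, and put $\theta=\epsilon/(m\omega)$. Subservice $j$ is *small* if $v_j\le\theta$, and *large* otherwise.

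For each class $k$, each $(H_1,\dots,H_K)\in\mathcal H^K$ and each multiple $\nu$ of $\theta$ in $[0,1]$, solve the following LP over the small subservices of $J_k$:

$$\begin{array}{lll}
\min&\sum_jr_jz_j\\
\text{s.t.}&\sum_jv_jz_j=\nu,\\
&\sum_j\psi_{d_{js}}(t)\,z_j\le(1-\epsilon)TH_s(t)&\text{for each }s\text{ and each left endpoint }t\text{ of a step of }H_s,\\
&0\le z_j\le1.
\end{array}\tag{5}$$

If (5) is feasible, take a basic optimal solution and round it down, as in [10]. The resulting set $\{j:z_j=1\}$ is a *bundle* of class $k$. The choice $\nu=0$ gives the empty bundle.

**Lemma 4** *Let $A$ be a set of small subservices of $J_k$ with $v(A)\le1$ and $\mathbb E\,d_s(A)\le\Lambda$ for all $s$. Some bundle $B$ of class $k$ satisfies*
$$r(B)\le r(A),\qquad(1-4\epsilon)v(A)-\epsilon/m\le v(B)\le v(A),\qquad d_s(B)\preceq_{2T\tau}d_s(A)\ \text{ for all }s.$$

**Proof.** Take $R$ and the $A_i$ from Lemma 3, and put $\phi_s=((1-2\epsilon)\Psi_{s,R}/T-\tau)^+$. On $[0,\infty)$ the function $\max\{\phi_s(t),\phi_s(0)-t\}$ is convex and nonincreasing. Its slope at 0 is at least $-1$, and it vanishes from $\Lambda$ on. By F3 it is the transform of a variable $Y_s\le\Lambda$.

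By F2 and Lemma 3, $\psi_{d_s(A_i)}\ge\phi_s$. Also $\psi_{d_s(A_i)}(t)\ge\psi_{d_s(A_i)}(0)-t\ge\phi_s(0)-t$. So $Y_s\preceq d_s(A_i)$ for every $i$. By F1, the sum of $T$ copies of $Y_s$ is $\preceq d_s(A)$.

Consider (5) with $H_s=H_{Y_s}$, and with $\nu$ the largest multiple of $\theta$ not exceeding $(1-4\epsilon)v(R)$. Lemma 1 gives
$$(1-\epsilon)TH_s\ge(1-\epsilon)^2(1-2\epsilon)\Psi_{s,R}\ge(1-4\epsilon)\Psi_{s,R}.$$
Hence the indicator vector of $R$, multiplied by a suitable factor at most $1-4\epsilon$, is feasible. The resulting bundle therefore has $r(B)\le r(A)$.

A basic solution has at most $Kh+1$ fractional entries. Thus $(1-4\epsilon)v(A)-\omega\theta\le v(B)\le\nu\le v(A)$.

Finally, $\Psi_{s,B}$ is nonincreasing and vanishes beyond 1. The constraints of (5) therefore imply $\Psi_{s,B}\le(1-\epsilon)T\psi_{Y_s}+T\tau$ on $[0,\infty)$. Lemma 2 gives the last claim. $\square$

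## 4 Dynamic programming approach

It remains to choose at most $1/\theta$ large subservices and one bundle from each class. They are combined along a balanced tree, in the manner of merge-and-reduce [1]. Put
$$\Delta=\lceil\log(1/\theta+m)\rceil,\qquad\eta=\epsilon/(\Delta+1).$$
From now on $[\,\cdot\,]$ and $\mathcal S$ refer to this $\eta$.

Both $T$ and $2^\Delta$ are bounded by fixed polynomials in $m$, $K$, $cL$ and $1/\epsilon$. The absolute constant $c$ in $\tau=2^{-cL}$ can therefore be chosen so that

$$2mT\tau W\le\epsilon,\qquad2^{\Delta+2}\tau W\le\epsilon. \tag{6}$$

With this choice $\Delta=O(\log(mKL/\epsilon))$.

Arrange *positions* in a line, class by class. Each class has one position for each of its large subservices, followed by a *closing position*.

**Definition 3** *A plan on an interval $I$ of positions selects a nonempty subset of $I$ containing all closing positions of $I$. It assigns to each closing position a bundle of that class. It also specifies an ordered binary tree whose leaves, from left to right, are the selected positions.*

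The *piece* at a leaf is its large subservice or its bundle. The *set* of the plan is the union of its pieces.

Each vertex $u$ of the tree has a *label* $\sigma_u\in\mathcal S^K$, describing the demand below $u$. It also has a *context* $\gamma_u\in\mathcal S^K$, describing the demand to its left. A leaf with piece $B$ has label $([d_s(B)])_s$. If $u$ has left child $u'$ and right child $u''$, then in each scenario

$$\sigma_u=[\sigma_{u'}+\sigma_{u''}],\qquad\gamma_{u'}=\gamma_u,\qquad\gamma_{u''}=[\gamma_u+\sigma_{u'}]. \tag{7}$$

The context of the root is given. A plan is allowed only if every variable that is rounded has second moment at most $\Gamma$.

A closing leaf $u$ of class $k$ with bundle $B$ is charged
$$\sum_sw_{ks}\,\psi_{\gamma_{us}+d_s(B)}(1).$$
The *penalty* of a plan is the sum of these charges. A *full plan* is a plan on all positions, with root context 0 and height at most $\Delta$.

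**Lemma 5** *Suppose the set $Z$ of a full plan has $\mathbb E\,d_s(Z)^2\le\Gamma$ for all $s$. Then the plan is allowed, and its penalty is at most $\ell(Z)$.*

**Proof.** Use $[X]\preceq X$ and F1, first upwards and then downwards in the tree. Each label is $\preceq$ the demand below its vertex, and each context is $\preceq$ the demand to its left. The same comparisons hold before each rounding, so F4 bounds the second moments. At the closing leaf of class $k$ they give $\gamma_{us}+d_s(B)\preceq d_s(Z\cap J_{\le k})$. $\square$

The penalty may be far below $\ell(Z)$, because the errors at different vertices multiply. The next lemma repairs this at a small cost in value.

**Lemma 6** *Take an allowed full plan with set $Z$ and penalty at most $\beta$. Delete each vertex independently with probability $\eta$. Let $\tilde Z$ be the union of the pieces whose path to the root contains no deleted vertex. Then*
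$$\mathbb E\,v(\tilde Z)\ge(1-\epsilon)v(Z),\qquad\mathbb E\,\ell(\tilde Z)\le(1+2\epsilon)\beta+\epsilon .$$

**Proof.** Each piece survives with probability at least $(1-\eta)^{\Delta+1}\ge1-\epsilon$. This is the first claim.

Fix a scenario and omit its index. Let $X_u$ be the demand below $u$ that survives the deletions in the subtree of $u$, including $u$ itself. It is random through both the demands and the deletions. If this subtree has $n_u$ vertices, then

$$X_u\preceq_{n_u\tau}\sigma_u. \tag{8}$$

For a leaf this is (2). For an inner vertex, induction, F1 and (2) give, on $[0,\infty)$,
$$\psi_{X_u}=(1-\eta)\psi_{X_{u'}+X_{u''}}\le(1-\eta)\psi_{\sigma_{u'}+\sigma_{u''}}+(n_u-1)\tau\le\psi_{\sigma_u}+n_u\tau .$$

Now consider the closing leaf of class $k$, with bundle $B$. Let $u_1,\dots,u_l$ be the left siblings met on the path from the root to this leaf, so $l\le\Delta$. By (7) the context of the leaf is $\gamma^{(l)}$, where $\gamma^{(0)}=0$ and $\gamma^{(i)}=[\gamma^{(i-1)}+\sigma_{u_i}]$.

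An inequality $\lambda\psi_X\le\psi_Y+a$ on the whole real line is preserved when an independent variable is added to both $X$ and $Y$. So (2) gives, by induction on $i$,

$$(1-\eta)^i\,\psi_{\sigma_{u_1}+\dots+\sigma_{u_i}}\le\psi_{\gamma^{(i)}}+i\tau. \tag{9}$$

The demand of $\tilde Z\cap J_{\le k}$ is at most $X_{u_1}+\dots+X_{u_l}+d(B)$. These terms are independent, as they involve disjoint subtrees and disjoint subservices. By (8) and (9),
$$\mathbb E\big(d(\tilde Z\cap J_{\le k})-1\big)^+\le2^{\Delta+1}\tau+(1-\eta)^{-\Delta}\big(\psi_{\gamma^{(l)}+d(B)}(1)+\Delta\tau\big).$$
This is at most $(1+2\epsilon)\psi_{\gamma^{(l)}+d(B)}(1)+2^{\Delta+2}\tau$. Multiply by $w_{ks}$, sum over $k$ and $s$, and use (6). $\square$

As in the profit-indexed recursion of [7], money is placed in the state and capacity is minimized. At each leaf, round the value of the piece down and the charge up to a multiple of $\epsilon2^{-\Delta}$. In a full plan each of the two totals changes by at most $\epsilon$.

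Let $G_e(I,\gamma,\sigma,\alpha,\beta)$ be the least installation requirement of an allowed plan on $I$ with height at most $e$, root context $\gamma$, root label $\sigma$, rounded value $\alpha\le1$ and rounded penalty $\beta\le2$. It is $\infty$ if there is no such plan. The values $G_0$ are found by trying all plans with one leaf. For $e\ge1$,

$$G_e(I,\gamma,\sigma,\alpha,\beta)=\min\Big\{G_0(I,\gamma,\sigma,\alpha,\beta),\ \ G_{e-1}(I',\gamma,\sigma',\alpha',\beta')+G_{e-1}(I'',[\gamma+\sigma'],\sigma'',\alpha-\alpha',\beta-\beta')\Big\}.$$

The minimum runs over all splits of $I$ into consecutive intervals $I',I''$, all $\alpha',\beta'$, and all $\sigma',\sigma''$ with $[\sigma'+\sigma'']=\sigma$ for which both roundings are allowed.

**Proof of Theorem 3.** Use the recursion to find a full plan that maximizes $\alpha-\beta$ subject to a requirement of at most $\bar r$. The plan with only empty bundles shows that the maximum is nonnegative.

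Let $Z^\circ$ satisfy (4). It may be assumed that $F(Z^\circ)\ge0$, so $\ell(Z^\circ)\le1$. In each class, replace the small subservices of $Z^\circ$ by the bundle of Lemma 4. By F1 and (6), the resulting set $Z^1$ satisfies
$$r(Z^1)\le\bar r,\qquad v(Z^\circ)-5\epsilon\le v(Z^1)\le1,\qquad\ell(Z^1)\le\ell(Z^\circ)+\epsilon,\qquad\mathbb E\,d_s(Z^1)\le2\Lambda .$$
The variance of $d_s(Z^1)$ is at most its mean, so its second moment is at most $\Gamma$. There are at most $1/\theta+m$ pieces, so a balanced tree on them has height at most $\Delta$. By Lemma 5 this plan is considered by the recursion. The best plan therefore has
$$\alpha-\beta\ge F(Z^\circ)-8\epsilon.$$

The set of the best plan has value at most $1+\epsilon$. Lemma 6 gives a random subset $\tilde Z$ with $\mathbb EF(\tilde Z)\ge\alpha-\beta-6\epsilon$. Fix the deletions one at a time so that the conditional expectation of $F(\tilde Z)$ never falls. Each conditional expectation is computed exactly by convolutions and mixtures up the tree, on the grid of Assumption 1. Return the resulting set and its objective value.

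The work, including the solution of all the programs (5), is polynomial in $N$, $2^L$, $2^\Delta$ and $2^{KL\Delta/\epsilon}$. This gives the stated time. $\square$

## 5 Approximation scheme

This section reduces (SFSP) to (3). The error in Theorem 3 is proportional to the total value before penalties. The reduction must therefore keep this value comparable to the profit, however small $\mu$ is.

Assume $\epsilon\le1/8$, and round $\epsilon$ and $\mu$ down to reciprocals of integers. Write $\chi(D)=\mathbb E\min\{(D-1)^+,1\}$.

**Lemma 7** *Let $D$ be a sum of independent variables in $[0,1]$, with $\mathbb ED=a$. Then*

1. *$\psi_D(1)\le a^2/2$;*
2. *$\psi_D(1)\le(a+2)\chi(D)$;*
3. *if $a\ge2\ln(1/\epsilon)$, then $\mathbb E\min\{1,D\}\ge1-\epsilon$ and $\chi(D)\ge1/2$.*

**Proof.** For $x_j\in[0,1]$ one has $\sum_jx_j-\sum_{i<j}x_ix_j\le1-\prod_j(1-x_j)\le1$. Hence $(\sum_jx_j-1)^+\le\sum_{i<j}x_ix_j$, which gives the first claim.

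For the second, $\psi_D(1)=\chi(D)+\psi_D(2)$. When the partial sums first exceed 2, they do so by at most 1. The remaining terms are independent of this event and have total mean at most $a$. So $\psi_D(2)\le(1+a)\Pr(D>2)\le(1+a)\chi(D)$.

For the third, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb Ee^{-D}\le e^{-a/2}\le\epsilon$. Now use $\min\{1,D\}\ge1-e^{-D}$ and $\min\{(D-1)^+,1\}\ge1-e^{1-D}$. $\square$

**Proof of Theorem 1.** Fix $Z^*$ of margin at least $\mu$. The empty set has profit 0, so assume $\pi(Z^*)>0$. If $r(Z^*)=S$, then $\pi(Z^*)=c(Z^*)$, and the knapsack scheme [12] applied to the positive charges is enough. So assume $C^*=S-r(Z^*)\ge1$. Below, to *guess* a quantity means to try all its possible values.

Demand is served in order of decreasing price. With $Z_t=\{j\in Z:q_j>t\}$, this gives

$$Q(Z,C)=\sum_sp_s\int_0^\infty\mathbb E\min\{C,d_s(Z_t)\}\,dt. \tag{10}$$

*Step 1: fixing the free capacity.* Among the numbers $\lceil(1+\epsilon\mu)^i\rceil\le S$, guess $C$ with $(1-\epsilon\mu)C^*\le C\le C^*$. Put $\bar r=S-C$ and $\pi_C(Z)=c(Z)+Q(Z,C)$. Then $\pi_C(Z)\le\pi(Z)$ whenever $r(Z)\le\bar r$, and
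$$\pi_C(Z^*)\ge\pi(Z^*)-\epsilon\mu Q(Z^*)\ge(1-\epsilon)\pi(Z^*).$$

Let $Z'$ maximize $\pi_C$ over the subsets of $Z^*$, with value $\pi'$. This is a positive rational of size polynomial in $N$, so it can be guessed within a factor of two. Choose units of capacity and money so that $C=1$ and $1\le\pi'<2$. Then $Q(Z',1)\le\pi(Z^*)/\mu\le4/\mu$. Truncate each demand at 1, which does not change $\pi_C$.

*Step 2: bounding the overflow of $Z'$.* The claim is that

$$\sum_sp_s\int_0^\infty\chi\big(d_s(Z'_t)\big)\,dt\le32. \tag{11}$$

Split $Z'$ into $Z^a$ and $Z^b$ by independent fair coins. Neither part has $\pi_C$ above $\pi'$, and the charges are additive. Therefore
$$Q(Z^a,1)+Q(Z^b,1)-Q(Z',1)\le\pi'<2 .$$
Write the left side using (10), and fix $s$, $t$ and the demands. The integrand is nonnegative.

Suppose $d_s(Z'_t)=1+y$ with $y>0$. Each demand is at most 1, so $Z'_t$ can be divided into two groups whose totals differ by at most 1. Both totals are then at least $y/2$. With probability at least $1/4$, $Z^a$ receives at least half the demand of the first group and $Z^b$ at least half that of the second.

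In that event the integrand equals $y$ if neither part has demand above 1, and otherwise is at least $\min\{y/4,1\}$. Its mean over the coins is thus at least $\min\{y,1\}/16$. This proves (11).

*Step 3: leaving demand unserved.* As noted in [7], a subservice may be worth installing for its charge alone. The critical subservice of that paper becomes a critical price in each scenario. Put
$$a_0=\lceil2\ln(1/\epsilon)\rceil,\qquad\Lambda=3a_0,\qquad t_{si}=\frac{\epsilon(1+\epsilon)^i}{Kp_s}\quad(i=0,1,\dots).$$
For each $s$ guess a price $t_s$ among the $t_{si}$, and a factor $\lambda_s\in\{1,\frac12,\frac14,\dots\}$. Replace $d_{js}$ by 0 if $q_j\le t_s$, and by $\lambda_sd_{js}$ if $t_s<q_j\le(1+\epsilon)t_s$. The right guesses are as follows.

If $\mathbb E\,d_s(Z'_{t_{s0}})<a_0$, take $t_s=t_{s0}$ and $\lambda_s=1$. By (10), $Z'$ loses at most $\epsilon/K$ in expected revenue from this scenario.

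Otherwise let $t_s$ be the largest grid price with $\mathbb E\,d_s(Z'_{t_s})\ge a_0$. Let $\lambda_s$ be the largest factor for which the scaled demands of $Z'$ have total mean at most $2a_0$. The total reduced demand of $Z'$ then has mean between $a_0$ and $\Lambda$, and $\lambda_s\ge1/n$.

In this second case the integrand of (10) falls by at most $\epsilon$ for $t<t_s$, by Lemma 7(3). It is unchanged for $t\ge(1+\epsilon)t_s$. The loss is therefore at most $2\epsilon p_st_s$. Lemma 7(3) and (11) show that the sum of $p_st_s$ over these scenarios is at most 64.

So the total loss is $O(\epsilon)$. Each $t_s$ has $O(\epsilon^{-1}\log(K/\epsilon))$ possible values, and each $\lambda_s$ has at most $1+\log n$. As $(\ln 2n)^K\le2n\,K!$, this step needs $2^{O(K\log(K/\epsilon))}n$ guesses.

*Step 4: values and penalties.* From now on $d_{js}$ denotes the reduced demand, and $f\le\pi_C$ denotes the profit with these demands and free capacity 1. By (10), $f=v-\ell_0$, where
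$$g_j=q_j\sum_sp_s\mathbb E\,d_{js},\qquad v_j=c_j+g_j,\qquad\ell_0(Z)=\sum_sp_s\int_0^\infty\psi_{d_s(Z_t)}(1)\,dt .$$
Reducing demands cannot increase $\chi$. So Lemma 7(2) and (11) give $\ell_0(Z')\le32(\Lambda+2)$. Every $Z\subseteq Z'$ therefore has
$$v(Z)=f(Z)+\ell_0(Z)\le V:=2+32(\Lambda+2)=O(\log(1/\epsilon)).$$

Discard all subservices with $v_j\le\epsilon\mu g_j$, and let $Z^\circ$ be what remains of $Z'$. Since $g(Z')\le Q(Z',1)+\ell_0(Z')\le4/\mu+V$, it follows that

$$f(Z^\circ)\ge\pi'-O(\epsilon V),\qquad v(Z^\circ)\le V,\qquad\mathbb E\,d_s(Z^\circ)\le\Lambda. \tag{12}$$

*Step 5: price classes.* Any set $Z$ of remaining subservices with $v(Z)\le2V$ has $g(Z)\le\bar g:=2V/(\epsilon\mu)$. Hence $\mathbb E\,d_s(Z_t)\le\bar g/(p_st)$.

Let $i^*$ be the least index with $p_st_{si^*}\ge K\bar g^2/\epsilon$. It does not depend on $s$. By Lemma 7(1), the prices above $t_{si^*}$ contribute at most $\sum_s\bar g^2/(2p_st_{si^*})\le\epsilon$ to $\ell_0(Z)$.

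With $t_{s,-1}=0$, define
$$\ell(Z)=(1+\epsilon)\sum_sp_s\sum_{i=0}^{i^*-1}(t_{si}-t_{s,i-1})\,\psi_{d_s(Z_{t_{si}})}(1).$$
The integrand of $\ell_0$ is nonincreasing in $t$, and is constant on $[0,t_{s0}]$. So $\ell/(1+\epsilon)$ is a lower Riemann sum. Because the grid is geometric, $\ell$ itself is an upper Riemann sum over the ranges $[0,t_{si^*}]$. For the sets just described this gives

$$\ell_0(Z)-\epsilon\le\ell(Z)\le(1+\epsilon)\ell_0(Z). \tag{13}$$

Sort the subservices by decreasing price and cut the list at all the prices $t_{si}$ with $0\le i<i^*$. Then $(v-\ell)/V$ has the form (3), with $m\le Ki^*+1$ classes and total weight polynomial in $K/(\epsilon\mu)$. Theorem 3 applies with $L=O(\log(K/(\epsilon\mu)))$ and $m=O(KL/\epsilon)$.

*Step 6: choosing the output.* For every guess, right or wrong, Theorem 3 returns a feasible set $Z$ and a number $\Phi$. By (13), $\pi(Z)\ge f(Z)\ge V\Phi-\epsilon$. Convert these lower bounds to the original units. Return the set with the largest bound, including among the candidates the empty set and the knapsack solution, whose bound is its total charge.

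For the right guess, (12) and (13) give $V\Phi-\epsilon\ge\pi'-O(\epsilon V)$. The profit returned is therefore at least $(1-O(\epsilon\log(1/\epsilon)))\pi(Z^*)$.

Finally, run the algorithm with a small constant multiple of $\epsilon/\log(2/\epsilon)$ in place of $\epsilon$. The exponent in the running time becomes $O(\epsilon^{-1}\log^3(2/\epsilon)\,M\log M)$, which is $O(\epsilon^{-2}M\log M)$. $\square$

## 6 Lower bounds

Both parts of Theorem 2 come from one reduction from independent set.

**Lemma 8** *Take a graph with $n$ vertices, edge set $E$ and independence number $\alpha$. Let $1\le K\le|E|$, $k=\lceil|E|/K\rceil$ and $0<\rho\le1/8$. In polynomial time one can construct an instance of (SFSP) with $n$ subservices and $K$ scenarios such that*

- *any set $Z$ yields, in polynomial time, an independent set of size at least $\pi(Z)$;*
- *$\pi^{OPT}\ge\alpha-16\rho|E|$;*
- *$Q(Z)\le20|E|\rho^{-(10k+1)}$ for every $Z$.*

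**Proof.** The subservices are the vertices, with $r_j=0$, and $S=10k$. Divide the edges into $K$ groups of at most $k$ edges, one group for each of $K$ equally likely scenarios.

For the $i$th edge of group $s$, give one endpoint the demand value $4k+i$ in scenario $s$, and give the other the value $6k+1-i$. A subservice takes each of its values $x$ with probability $\rho^x$, and otherwise has demand 0. In each scenario, every integer in $[4k+1,6k]$ belongs to at most one subservice.

All prices equal $q=K\rho^{-(S+1)}$, and $c_j=1-q\sum_sp_s\mathbb E\,d_{js}$. Then
$$\pi(Z)=|Z|-\rho^{-(S+1)}\sum_s\mathbb E\,(d_s(Z)-S)^+ .$$
The third claim follows from $Q(Z)\le qS$ and $Kk\le2|E|$.

For an edge inside $Z$, its two values occur together with probability $\rho^{S+1}$ in its scenario. If this happens for $l$ edges at once, the demand is at least $l(S+1)$, so the overflow is at least $l$. Hence $\pi(Z)$ is at most $|Z|$ less the number of edges inside $Z$. Removing one endpoint of each such edge proves the first claim.

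Now let $Z$ be independent and fix a scenario. Any three demand values sum to at least $12k+3$. Two values sum to $S+1$ only if they come from the same edge. So $d_s(Z)$ never equals $S+1$.

For $y\ge1$, at most $k2^y$ sets of values sum to $S+1+y$. Indeed, for $y<2k$ there are only pairs, at most $k$ of them, and there are $2^{2k}$ sets in all. Each such set occurs with probability at most $\rho^{S+1+y}$. Therefore
$$\rho^{-(S+1)}\,\mathbb E\,(d_s(Z)-S)^+\le\sum_{y\ge1}(y+1)k(2\rho)^y\le k\sum_{y\ge1}(4\rho)^y\le8k\rho .$$
Summing over the scenarios proves the second claim. $\square$

**Proof of Theorem 2.** For (b), take $K=1$ and $\rho=1/(32|E|)$. Then $\alpha/2\le\pi^{OPT}\le\alpha$. The claim follows because the independence number is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$ [18].

For (a), the Gap Exponential Time Hypothesis [6, 16] asserts the following for some $c_1,\gamma_1>0$. No $O(2^{c_1n})$ time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fraction $\gamma_1$ of the clauses. The linear size reductions of [17] then give constants $d,c_2,\gamma_2>0$ such that no $O(2^{c_2n})$ time algorithm finds an independent set of size $(1-\gamma_2)\alpha$ in all graphs of maximum degree $d$.

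Such a graph has $|E|\le dn/2$ and $\alpha\ge n/(d+1)$. Graphs with fewer than $K$ edges are solved directly. For the others, a small constant $\rho$ in Lemma 8 gives $\pi^{OPT}\ge(1-\gamma_2/2)\alpha$.

An optimal set then has margin at least $\mu=2^{-c_3k}$, where $c_3$ depends only on $d$ and $\rho$. Thus $(2/\mu)^K\le2^{(c_3+1)dn}$. Taking $\epsilon_0=\gamma_2/2$ and $c_0<c_2/((c_3+1)d)$ proves the claim. $\square$

## 7 Conclusions

This paper gives an approximation scheme for single node service provision with fixed charges of either sign, when demands are independent within each of $K$ scenarios. Its cost is governed by $K$ and by the margin $\mu$. For known demand the margin plays no role in the running time [7]. For random demand it does: a factor polynomial in $1/\mu$ is unavoidable under the Gap Exponential Time Hypothesis, and for fixed $K$ and $\epsilon$ an almost polynomial factor is sufficient.

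The bounds do not quite meet. For fixed $K$ and $\epsilon$ their exponents differ by a factor $\log\log(1/\mu)$, which comes from the height of the tree in Section 4. Removing it would give a polynomial time approximation scheme whenever $1/\mu$ is polynomially bounded. The dependence on $\epsilon$ has not been optimized, and no claim is made about computational performance.

## References

[1] J.L. Bentley and J.B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

[2] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *Proceedings of SODA*, 2011.

[3] M.Sh. Birman and M.Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[4] H. Bühlmann, B. Gagliardi, H.U. Gerber, and E. Straub. Some inequalities for stop-loss premiums. *ASTIN Bulletin*, 9, 1977.

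[5] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *Proceedings of SODA*, 2018. arXiv:1712.00918.

[6] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[7] S. Dye, L. Stougie, and A. Tomasgard. Single node service provision with fixed charges. Extended abstract, 1999.

[8] S. Dye, L. Stougie, and A. Tomasgard. The stochastic single resource service-provision problem. *Naval Research Logistics*, 50, 2003.

[9] U. Feige, N. Immorlica, V.S. Mirrokni, and H. Nazerzadeh. PASS approximation: A framework for analyzing and designing heuristics. *Algorithmica*, 66, 2013.

[10] A.M. Frieze and M.R.B. Clarke. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research*, 15, 1984.

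[11] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28, 2014.

[12] O.H. Ibarra and C.E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22, 1975.

[13] A.J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12, 2002.

[14] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *Proceedings of FOCS*, 2011. arXiv:1012.3189.

[15] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *Proceedings of STOC*, 2013. arXiv:1211.1149.

[16] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*, 2017.

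[17] C.H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.
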